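\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}

\title{Adaptive Sampling in Nonlinear Observability:\\
The Exact Sample--Round Law and Two-Round Noise Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reconstruction of the initial state of a smooth autonomous system with $n\ge2$ states and one output when the measurement times are chosen in $R$ rounds, each using the earlier readings. The state lies in a compact set and the noise is bounded by $\delta$. If the equilibria are isolated and have cyclic linearizations, then $N=n+s$ samples, $s\ge1$, give worst-case error $O(\delta)$ for almost every sensor whenever $N+2\le(2s+1)(s+1)^{R-1}$. This threshold is exact provided some trajectory from the interior of the state set does not close up within the sampling window: when the inequality fails, an open set of sensors forces error at least $c\sqrt\delta$ on every policy. One round gives the classical count $2n+1$, while about $\log_2n$ rounds reduce it to $n+1$. For analytic systems under the same two assumptions, with two rounds and fixed $s$, the best error law $\delta^{1/k}$ valid for almost every sensor has order $k=(s!\,n)^{1/s}+O_s(1)$.
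\end{abstract}

\section{Introduction}

The classical number of samples that determines the state of a generic nonlinear system with $n$ states and one output is $2n+1$ \cite{Aeyels1,Takens}, and it cannot be lowered in general \cite{Aeyels2}. The same count holds for almost every sensor under conditions on periodic points \cite{SYC}, and for analytic identification problems \cite{Sontag}. The conditioning of the resulting embeddings is studied in \cite{Eftekhari}. About half as many samples suffice if a null set of states is discarded \cite{BGS}. The inverse is then Lipschitz at almost every state \cite{Spiewak}, but the constant depends on the state and gives no worst-case guarantee. Baranowski \cite{Bar1} identified what can happen at the exceptional states of a short schedule. Where the sampled Jacobian loses one rank, the minimax error can be of order $\delta^{1/3}$, and nearby timings create folds. For observable linear systems, $n$ suitable samples already give a linear noise law, and further samples improve only its constant \cite{Bar2}.

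In all of these results the schedule is fixed before any reading is seen. Data-dependent measurements are familiar in stochastic estimation and experiment design \cite{Rabi,Pronzato}. In worst-case recovery they are of little use for linear problems on symmetric convex sets \cite{GalMicchelli}, but very powerful when arbitrary continuous measurements may be designed for a prescribed accuracy \cite{KNU}. A sampled system offers much less freedom. Its sensor is given, and only the time of the next reading can be chosen.

This paper asks whether that freedom is enough to avoid singular sampling at every state, and how often it must be used. Without noise there is a simple reason to expect a gain: if $n$ samples leave finitely many candidates, one further time can separate them. This argument gives no linear noise law. The first $n$ samples can lose about $\sqrt n$ ranks at some state, and one further sample restores at most one.

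We call a group of times chosen together a \emph{batch}, the choice and reading of one batch a \emph{round}, and $s=N-n$ the \emph{surplus} of an $N$-sample policy. Under the assumptions of Section~\ref{sec:problem}, we obtain three results.
\begin{itemize}
\item We determine exactly the triples $(n,N,R)$ for which almost every sensor admits a linear worst-case noise law. The successful policies are causal finite decision trees, do not depend on the noise level, and fit in arbitrarily short windows. The converse allows arbitrary policies, including those whose times coalesce as $\delta\to0$.
\item In particular, $n+1$ samples suffice with $1+\lceil\log_2((n+3)/3)\rceil$ rounds. When the state set is a compact manifold without boundary, $n$ samples give a linear law for no sensor.
\item For analytic systems with two rounds and fixed surplus, we determine the generic noise order up to an additive constant. With $n+1$ samples and $n\ge4$, it lies between $n-2$ and $n+1$. No bound on the corank is assumed.
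\end{itemize}

We use polynomial perturbations as in \cite{SYC}, the classical codimension count for rank defects and the unfolding method of singularity theory \cite{GG}, and, in one step, Sontag's dimension argument \cite{Sontag}. The results are existence statements. We do not estimate their constants or the cost of computing a policy.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:law} gives the sample--round law, and Section~\ref{sec:two} treats the two-round exponent. Section~\ref{sec:examples} contains two mechanical examples, and Section~\ref{sec:conclusion} concludes. The technical proofs are in the appendices.

\section{Bounded-Noise Adaptive Reconstruction}
\label{sec:problem}

Let $M\subset\R^d$ be a properly embedded smooth manifold without boundary, of dimension $n\ge2$. The case $M=\R^n$ is included. Consider
\begin{equation}
\dot x=f(x),\qquad y=h(x),
\end{equation}
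where $f$ is a smooth complete vector field with flow $\phi_t$, and the sensor $h:M\to\R$ is smooth and known. The initial state lies in a compact set $X\subset M$, and samples are taken in $[0,T]$, $T>0$. Unmarked norms are maximum norms. For a schedule $\tau=(t_1,\dots,t_j)$, put
\begin{equation}
g_t=h\circ\phi_t,\qquad F_\tau=(g_{t_1},\dots,g_{t_j}).
\end{equation}
Concatenation of schedules is written $\tau\beta$. A reading at time $t$ is \emph{consistent} with $x$ if it differs from $g_t(x)$ by at most $\delta$.

\begin{definition}[Adaptive minimax error]
An \emph{$(N,R)$-policy} selects at most $R$ batches, containing at most $N$ times in total. Each batch, including its size, is a function of the earlier readings. The policy is \emph{causal} if each batch lies after the preceding one. Let $\Ec_{N,R}(h,\delta)$ be the infimum, over causal policies and arbitrary estimators $\widehat x$, of the supremum of $\|\widehat x-x\|$ over $x\in X$ and all runs consistent with $x$.
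\end{definition}

The policies in this infimum may depend on $\delta$. Our lower bounds also hold without causality.

A property holds for \emph{almost every sensor} if, for each smooth $h_0$, it holds for $h=h_0+\theta$ for Lebesgue-almost every $\theta\in\Pc$. Here $\Pc$ is the space of polynomials on $\R^d$ up to a sufficiently large degree, depending only on $d$ and $N$. For \emph{almost every analytic sensor}, $h_0$ is required to be analytic. Open sets of sensors refer to convergence of all derivatives on compact sets. Every nonempty open set contains a polynomial, so a property that fails on such a set is not almost sure in either sense.

The upper bounds use the first assumption below, and the lower bounds use the second.

\begin{assumption}[Equilibria]
\label{ass:eq}
The equilibria of $f$ are isolated. At each of them $Df$ is cyclic, that is, it has one Jordan block for each eigenvalue.
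\end{assumption}

\begin{assumption}[One nonreturning trajectory]
\label{ass:orbit}
For some interior point $x^\circ$ of $X$ in $M$, the map $t\mapsto\phi_t(x^\circ)$ is injective on $[0,T]$.
\end{assumption}

As for fixed schedules \cite{Bar1}, lower bounds come from indistinguishable pairs.

\begin{proposition}[Pair and rank obstructions]
\label{prop:pair}
If one run of a policy is consistent with both $x,x'\in X$, its worst-case error is at least $\|x-x'\|/2$. Let $X_0\subset\operatorname{int}X$ be compact. If the schedule $\tau$ selected on the noise-free readings of some $x\in X_0$ has $\ker DF_\tau(x)\ne\{0\}$, the error is at least $c\sqrt\delta$ for $\delta\le\delta_0$. The constants $c,\delta_0>0$ do not depend on the policy.
\end{proposition}

\begin{IEEEproof}
The first claim is the triangle inequality. For the second, move a distance $\rho$ from $x$ along a kernel direction in a chart. The second derivatives of $g_t$ are bounded uniformly in $t\in[0,T]$, so each sampled output changes by at most $C\rho^2$. Take $C\rho^2=\delta$.
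\end{IEEEproof}

Thus cyclicity at interior equilibria is necessary for a linear noise law. Without it, every scalar sensor leaves an unobservable direction in the linearization.

\section{The Exact Sample--Round Law}
\label{sec:law}

Let $N=n+s$. Each sample lowers the dimension of the Jacobian kernel by at most one. A policy aiming at a linear law should therefore keep that dimension no larger than the number of samples still available, at every remaining candidate state. Two lemmas decide when this can be done.

Closed orbits meeting $X$ have periods bounded away from zero \cite{Yorke}. Fix any $T_0\in(0,T]$ such that all these periods exceed $3T_0$.

\begin{lemma}[Batch selection]
\label{lem:select}
Let Assumption~\ref{ass:eq} hold, let $s\ge1$, and let $0\le j<J\le N$ satisfy
\begin{equation}
\label{eq:batch}
j+(s+1)(N-J+1)>n,\qquad\text{and also}\quad j+N>2n\ \text{ if }J=N.
\end{equation}
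Almost every sensor has the following property. Let $\tau$ consist of $j$ distinct rational times in $(0,T_0)$, and let $I\subset(0,T_0)$ be an open interval after $\tau$. Let $y\in\R^j$, and suppose that
\begin{equation}
\label{eq:invariant}
\dim\ker DF_\tau\le N-j\quad\text{on }Z=X\cap F_\tau^{-1}(y).
\end{equation}
Then some batch $\beta$ of $J-j$ distinct rational times in $I$ satisfies $\dim\ker DF_{\tau\beta}\le N-J$ on $Z$. If $J=N$, it can be chosen so that $F_\beta$ is also injective on $Z$.
\end{lemma}

The lemma covers every value $y$, including critical values. A given batch can fail on some fibers. Appendix~\ref{app:select} shows that $j+1$ suitably chosen batches cannot all fail on the same fiber.

\begin{lemma}[Unavoidable degeneracies]
\label{lem:force}
Let Assumption~\ref{ass:orbit} hold and let $s\ge0$. There are a nonempty open set of sensors, a compact set $X_0\subset\operatorname{int}X$, and $c>0$ such that, for these sensors and all $t_1,\dots,t_N\in[0,T]$, the following hold.
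\begin{enumerate}
\item[(a)] If $s\ge1$, $0\le j<J<N$, and $j+(s+1)(N-J+1)\le n$, then some $x\in X_0$ satisfies
\[
g_{t_i}(x)=t_i\quad(i\le j),\qquad \dim\ker DF_{(t_1,\dots,t_J)}(x)>N-J.
\]
\item[(b)] If $0\le j\le N$ and $j+N\le2n$, then some $x,x'\in X_0$ with $\|x-x'\|\ge c$ satisfy
\[
g_{t_i}(x)=t_i\quad(i\le j),\qquad g_{t_i}(x)=g_{t_i}(x')\quad(i\le N).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:force}. The numerical conditions of the two lemmas are complementary, which leads to an exact threshold.

\begin{theorem}[Exact sample--round law]
\label{thm:law}
Let $R\ge1$ and $s=N-n$, and consider the condition
\begin{equation}
\label{eq:law}
\boxed{s\ge1\quad\text{and}\quad N+2\le(2s+1)(s+1)^{R-1}.}
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{ass:eq} and \eqref{eq:law} hold. For almost every sensor there are a constant $C$ and a causal $(N,R)$-policy, using finitely many schedules, such that for every $\delta\ge0$ any two states in $X$ consistent with the same run are within $C\delta$. The same policy and constant work on a neighborhood of the sensor. In particular, $\Ec_{N,R}(h,\delta)=O(\delta)$ on an open dense set of sensors.
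\item[(ii)] Suppose that Assumption~\ref{ass:orbit} holds and \eqref{eq:law} fails. Then every sensor in some nonempty open set satisfies $\Ec_{N,R}(h,\delta)\ge c\sqrt\delta$ for some $c>0$ and all small $\delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $s\ge1$ put $D_R=(2s+1)(s+1)^{R-1}-s-2$. The inequality in \eqref{eq:law} reads $n\le D_R$. The sequence $D_R$ is strictly increasing and satisfies
\begin{equation}
\label{eq:rec}
D_1=s-1,\qquad D_{R+1}+1=(s+1)(D_R+s+1).
\end{equation}

(i) We may take $R$ minimal with $n\le D_R$. Use the strictly increasing cumulative sample counts
\[
j_0=0,\qquad j_i=n-D_{R-i}\quad(1\le i<R),\qquad j_R=N.
\]
For $1\le i<R$, \eqref{eq:rec} gives
\[
(s+1)(N-j_i+1)=D_{R-i+1}+1>n-j_{i-1}.
\]
Also $j_{R-1}\ge n-s+1$. Hence every round satisfies \eqref{eq:batch}. Assign the rounds to successive disjoint intervals in $(0,T_0)$. Condition \eqref{eq:invariant} holds for the empty schedule, and Lemma~\ref{lem:select} preserves it whatever values are read. Each final fiber has at most one point, at which the Jacobian is injective. The compactness argument at the end of Appendix~\ref{app:select} converts this noise-free strategy into the asserted finite policy.

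(ii) Run any policy on the readings $y(t)=t$. Allowing empty batches and padding the last one, we obtain counts $0=j_0\le\dots\le j_R=N$. If $N\le n$, pad to $N=n$ and apply Lemma~\ref{lem:force}(b) with $j=N$. Otherwise $n-j_0>D_R$, and there are two cases.

If $n-j_{R-1}>D_1$, then $j_{R-1}+N\le2n$. Lemma~\ref{lem:force}(b) gives two separated states that produce the same run, so the error is at least $c/2$.

If not, let $i\in\{1,\dots,R-1\}$ be the first index with $n-j_i\le D_{R-i}$. Put $j=j_{i-1}$ and $J=n-D_{R-i}$. Then $j<J\le j_i$, $J<N$, and
\[
n-j\ge D_{R-i+1}+1=(s+1)(N-J+1).
\]
Take $x$ from Lemma~\ref{lem:force}(a). On the noise-free readings of $x$, the policy selects the same first $i$ batches. After the first $J$ samples, the kernel at $x$ has dimension greater than $N-J$. The final kernel is therefore nonzero, and Proposition~\ref{prop:pair} applies.
\end{IEEEproof}

In (i), any minimizer of the maximum residual over $X$ is a consistent state. Thus the estimator does not need to know $\delta$ either.

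\begin{corollary}[Extreme cases]
\label{cor:ends}
Under both assumptions, the least $N$ giving a linear noise law for almost every sensor is $2n+1$ for $R=1$. For fixed $R\ge2$ it is $n+(1+o(1))(n/2)^{1/R}$ as $n\to\infty$. It equals $n+1$ exactly when
\begin{equation}
\boxed{R\ge1+\left\lceil\log_2\frac{n+3}{3}\right\rceil.}
\end{equation}
If $X=M$ is compact, no sensor admits a linear law with $N\le n$.
\end{corollary}

\begin{IEEEproof}
The counts follow by solving \eqref{eq:law}. For the last claim, let $x$ maximize $g_{t_1}$, where $t_1$ is a time in the first batch. Then $dg_{t_1}(x)=0$, the final Jacobian has rank at most $n-1$, and Proposition~\ref{prop:pair} applies.
\end{IEEEproof}

\begin{table}[h]
\centering
\caption{Least number of samples for a linear noise law with almost every sensor}
\begin{tabular}{rccccc}
\toprule
$n$ & $R=1$ & $R=2$ & $R=3$ & $R=4$ & rounds needed for $n+1$ samples\\
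\midrule
2 & 5 & 3 & 3 & 3 & 2\\
4 & 9 & 6 & 5 & 5 & 3\\
10 & 21 & 12 & 12 & 11 & 4\\
100 & 201 & 107 & 103 & 102 & 7\\
\bottomrule
\end{tabular}
\end{table}

\section{Noise Exponents with Two Rounds}
\label{sec:two}

With one round and $N\le2n$, Lemma~\ref{lem:force}(b) leaves an error that does not vanish with the noise. With two rounds, \eqref{eq:law} fails once $n\ge2s(s+1)$. For analytic systems the loss is then only in the exponent.

\begin{theorem}[Two-round noise order]
\label{thm:two}
Let $1\le s\le n$, let $N=n+s$, and let $k$ be a positive integer.
\begin{enumerate}
\item[(i)] Suppose that $M$ and $f$ are analytic, Assumption~\ref{ass:eq} holds, and
\begin{equation}
\label{eq:kupper}
\binom{k+s}{s}\ge n+2.
\end{equation}
Then $\Ec_{N,2}(h,\delta)=O(\delta^{1/k})$ for almost every analytic sensor.
\item[(ii)] Suppose that Assumption~\ref{ass:orbit} holds, $k\ge2$, and, with $\mu=\binom{k+s-2}{s-1}$,
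\begin{equation}
\label{eq:klower}
n\ge\binom{k+s-1}{s}+s\mu+s^2+s-1,\qquad n\ge2(s+1)\mu+s-1.
\end{equation}
Then every sensor in some nonempty open set satisfies $\Ec_{N,2}(h,\delta)\ge c\delta^{1/k}$ for some $c>0$ and all small $\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}. For (i), the first $n-s+1$ samples confine the state to an $O(\delta^{1/k})$-neighborhood of a set of dimension at most $s-1$. The remaining $2s-1$ samples embed that set with uniform distortion. For (ii), we produce a first reading whose consistent set contains two nearby sheets that no second batch can separate.

\begin{corollary}[Asymptotic order]
Let $M$ and $f$ be analytic and satisfy both assumptions. Let $k^\star$ be the infimum of the real numbers $k\ge1$ for which $\Ec_{n+s,2}(h,\delta)=O(\delta^{1/k})$ for almost every analytic sensor. For fixed $s\ge1$,
\begin{equation}
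\boxed{k^\star=(s!\,n)^{1/s}+O_s(1).}
\end{equation}
For $s=1$ and $n\ge4$, one has $n-2\le k^\star\le n+1$.
\end{corollary}

\begin{IEEEproof}
The left side of \eqref{eq:kupper} and the first bound in \eqref{eq:klower} are polynomials in $k$ with leading term $k^s/s!$. The second bound has degree $s-1$. For $s=1$, \eqref{eq:kupper} reads $k\ge n+1$, and \eqref{eq:klower} reads $n\ge\max(k+2,4)$.
\end{IEEEproof}

\section{Mechanical Examples}
\label{sec:examples}

\subsection{Damped pendulum: three samples instead of five}

The pendulum of \cite{Bar1} is $\dot x_1=x_2$, $\dot x_2=-2\zeta x_2-\sin x_1$. Let $\zeta>0$, and let $X$ be any compact set with interior. The equilibria are isolated, and their Jacobians are companion matrices, hence cyclic. Damping excludes closed orbits. Both assumptions therefore hold for every $T$.

For almost every sensor, two fixed samples followed by one adaptively timed sample give error $O(\delta)$ on all of $X$. For an open set of sensors, every fixed schedule of four samples in $[0,T]$ confuses two states even without noise.

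\subsection{Mass--spring chain: a sensor for which adaptation fails}

Genericity cannot be replaced by observability. Let $\dot x=Ax$, with $A$ invertible and $(C,A)$ observable. An example is a grounded mass--spring chain with its end displacement measured. Take the sensor
\[
h(x)=(Cx-1)^3.
\]
The output history separates states. It also separates tangent vectors, because $Ce^{At}x$ is never identically one.

For small $T$, the successive divided differences of $Ce^{At}$ at any $n$ times in $[0,T]$ form a matrix close to the row-scaled observability matrix. The equations $Ce^{At_i}x=1$, $i\le n$, therefore have a solution bounded uniformly in the times. Let $X$ be a ball containing a unit neighborhood of all these solutions.

Consider a policy with $2n-1$ samples, which we may assume are chosen one at a time. Answer zero to its first $n$ samples, choose $x$ as above, and continue with the readings of $x$. Some unit vector $v$ satisfies $Ce^{At}v=0$ at the remaining $n-1$ times. All sampled outputs of $x$ and $x+\rho v$ then differ by $O(\rho^3)$. Hence $\Ec_{2n-1,R}(h,\delta)\ge c\delta^{1/3}$ for every $R$ and small $\delta$. After almost any polynomial perturbation of this sensor, $n+1$ samples give a linear law.

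\section{Conclusion}
\label{sec:conclusion}

For almost every scalar sensor, under Assumption~\ref{ass:eq}, feedback in the choice of measurement times avoids singular sampling at all states with one sample more than the state dimension. Under Assumption~\ref{ass:orbit}, inequality \eqref{eq:law} gives the exact number of additional samples needed when fewer rounds are available. For analytic systems with two rounds and fixed surplus, the resulting noise order is known up to an additive constant.

We have not determined that constant, nor the order below the threshold when $R\ge3$. Vector outputs and controlled systems are also not treated here.

\appendices

\section{Proof of Batch Selection}
\label{app:select}

The degree of $\Pc$ is large enough to prescribe values and gradients at any $2N^2$ distinct points. We repeatedly use the following standard principle.

\smallskip
\noindent\textbf{(P)} \emph{Consider a system of equations, smooth in unknowns ranging over a manifold and affine in $\theta\in\Pc$, with more equations than unknowns. For almost every $\theta$, it has no solution at which its linear parts in $\theta$ are independent.}
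\smallskip

Indeed, the pairs formed by $\theta$ and such a solution make up a manifold of dimension less than $\dim\Pc$, whose projection to $\Pc$ is null. The principle applies to countably many systems at once.

\begin{lemma}
\label{lem:obs}
Under Assumption~\ref{ass:eq}, almost every sensor has the following property. For $x\ne x'$ in $M$ and $0\ne v\in T_xM$, neither $t\mapsto g_t(x)-g_t(x')$ nor $t\mapsto dg_t(x)v$ vanishes on an open interval.
\end{lemma}

\begin{IEEEproof}
After moving along the flow, we may suppose that the interval contains zero. Suppose first that $x$ is not an equilibrium. Choose $2n+1$ distinct rational times so small that the points $\phi_t(x)$ are distinct from each other and from all the points $\phi_{t'}(x')$. Either kind of vanishing then gives $2n+1$ independent equations in $2n$ unknowns, which (P) excludes. The case in which $x'$ is not an equilibrium is symmetric.

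There are countably many equilibria, and almost every $h$ takes distinct values on them. At an equilibrium, $dg_t(x)v=dh(x)e^{tDf(x)}v$. Since $Df(x)$ is cyclic, the observability determinant is a nonzero polynomial in $dh(x)$, and so is nonzero for almost every $\theta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:select}}

Put $\kappa=N-J+1$. An \emph{obstruction} to a batch $\beta$ is a point $x\in Z$ with $\dim\ker DF_{\tau\beta}(x)\ge\kappa$ or, when $J=N$, a pair of distinct points of $Z$ with the same value of $F_\beta$. Suppose that $h$ satisfies Lemma~\ref{lem:obs} and that every admissible batch has an obstruction. We construct a solution of a system excluded by (P).

\emph{Step 1: choice of batches.} We choose batches $\beta_l$ and obstructions $O_l$ for $l=1,\dots,j+1$. Given the earlier ones, define the finite sets
\begin{align*}
W_l&=\{\phi_t(x):\ m<l,\ x\in O_m,\ t\in\tau\beta_m\},\\
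P_l&=\{x\in Z:\ f(x)=0\text{, or }\phi_t(x)\in W_l\text{ for some }t\in\tau\}.
\end{align*}
Select the times $t$ of $\beta_l$ one by one, subject to three requirements:
\begin{enumerate}
\item at each $x\in P_l$ where the current Jacobian has a nonzero kernel, $dg_t(x)$ does not vanish on that kernel;
\item $g_t$ is injective on $P_l$;
\item $\phi_{-t}(e)\notin Z$ for every nonequilibrium point $e\in W_l$.
\end{enumerate}
Each requirement holds on an open dense subset of $I$. For the first two this is Lemma~\ref{lem:obs}. The third is empty when $j=0$. When $j\ge1$, its failure on an interval would make $h$ constant along an arc of the orbit of $e$, contrary to Lemma~\ref{lem:obs} with $v=f(e)$. Thus distinct rational times can be chosen.

By \eqref{eq:invariant} and the first two requirements, $\beta_l$ has no obstruction contained in $P_l$. Choose an obstruction $O_l$ and a point $x\in O_l\setminus P_l$. The set
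\[
A(x)=\{\phi_t(x):t\in\tau\beta_l\}
\]
consists of $J$ distinct points, none of them in $W_l$.

\emph{Step 2: equations.} Treat $y\in\R^j$ as unknown. For each $l$ we append unknowns and equations. All earlier equations involve $h$ only at points of $W_l$. There are four cases.

(a) \emph{$O_l=\{x\}$.} Introduce $x$ and a $\kappa$-dimensional subspace $K\subset T_xM$, and impose
\[
F_\tau(x)=y,\qquad DF_{\tau\beta_l}(x)|_K=0.
\]
In a Grassmannian chart these are $j+J\kappa$ equations in $n+\kappa(n-\kappa)$ new unknowns. They involve independent values and derivatives of $h$ on $A(x)$. The excess of equations over new unknowns is $j+(s+1)\kappa-n\ge1$.

In the other cases $O_l=\{x,x'\}$ and $J=N$. Introduce $x$ and impose the $N$ equations
\begin{equation}
\label{eq:paireq}
F_\tau(x)=y,\qquad F_{\beta_l}(x)=F_{\beta_l}(x').
\end{equation}

(b) \emph{$A(x)\cap A(x')=\emptyset$ and $x'\notin P_l$.} Also introduce $x'$ and impose $F_\tau(x')=y$. Each of these equations contains a value of $h$ outside $W_l$ that occurs in none of the others. The excess is $N+j-2n\ge1$.

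(c) \emph{$A(x)\cap A(x')=\emptyset$ and $x'\in P_l$.} Then $x'$ is an equilibrium, or a rational time shift of a point in an earlier obstruction. It needs no new unknown. The values on $A(x)$ make \eqref{eq:paireq} independent, and the excess is $N-n\ge1$.

(d) \emph{$A(x)\cap A(x')\ne\emptyset$.} Then $x'=\phi_u(x)$ with $u$ rational and $0<|u|<T_0$. Again $x'$ needs no new unknown, and the excess is $N-n$. Order \eqref{eq:paireq} by increasing sample time. The orbit of $x$ is injective on $[-T_0,2T_0]$. The equation for $t\in\beta_l$ involves the orbit point at time $\max(t,t+u)$, which is later than every point in the preceding equations of \eqref{eq:paireq}. This point lies outside $W_l$ by the third requirement. Hence each equation contains a value of $h$ not used before.

\emph{Step 3: count.} In every case the new equations are independent modulo the earlier ones. The $j+1$ groups have total excess at least $j+1$, while $y$ contributes only $j$ unknowns. The system is specified by rational numbers, indices, charts, and equilibria, so there are countably many possible systems. Each involves at most $2N(j+1)\le2N^2$ points. By (P), almost every sensor admits none of them. This proves Lemma~\ref{lem:select}.

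\subsection{Completion of Theorem~\ref{thm:law}(i)}

Call a pair $(\tau,y)$ after round $i$ \emph{stable} if there are $\epsilon,C>0$, a $C^1$-neighborhood $\mathcal U$ of $h$, and a rule for the remaining rounds, using finitely many schedules, with the following property. For each sensor in $\mathcal U$, each $\delta\le\epsilon$, and each run whose $\tau$-readings are within $\epsilon$ of $y$, any two consistent states are within $C\delta$. We show by backward induction that all pairs reached by the noise-free strategy are stable, including those with empty fibers.

After round $R$, the fiber is empty or is a single point $x$ at which $DF_\tau$ is injective. In the first case, compactness leaves no consistent states when $\epsilon$ and $\mathcal U$ are small. In the second, it confines them to an arbitrarily small neighborhood of $x$. There $F_\tau$ has a Lipschitz inverse, uniformly over $\mathcal U$.

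At an earlier round, let $\beta$ be the batch selected at $(\tau,y)$. Each pair $(\tau\beta,(y,y'))$ is stable, with some radius $\epsilon(y')$. Finitely many of the corresponding open balls cover a compact cube containing all possible $\beta$-readings for $\delta\le1$ and sensors near $h$. Read $\beta$, select the first ball containing the reading, and follow its rule. The smallest radius, the largest constant, and the intersection of the neighborhoods show that $(\tau,y)$ is stable.

Stability of the empty schedule proves the bound for $\delta\le\epsilon$. Increasing $C$ to at least $\operatorname{diam}(X)/\epsilon$ proves it for all $\delta$.

\section{Construction of Unavoidable Degeneracies}
\label{app:force}

\subsection{Divided differences and model sensors}

Assumption~\ref{ass:orbit} gives an embedded flow box with coordinates
\[
(u,z)\in[-\epsilon,T+\epsilon]\times[-1,1]^{n-1},
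\]
in which $f=\partial_u$ and $X_0=\{|u|\le\epsilon\}\subset\operatorname{int}X$.

Given times $t_1,\dots,t_N$, not necessarily distinct or ordered, put $\omega_i(t)=\prod_{l\le i}(t-t_l)$. Let $G_i(x)$ be the divided difference of $t\mapsto g_t(x)-t$ at $t_1,\dots,t_i$. Newton's formula gives
\begin{equation}
\label{eq:newton}
g_{t_m}(x)=t_m+\sum_{i\le m}\omega_{i-1}(t_m)G_i(x).
\end{equation}
It therefore suffices to produce zeros, coincidences, and kernel directions for the $G_i$. By the integral formula for divided differences, the $G_i$ and their derivatives depend continuously on the times and the sensor, even when times coalesce.

Fix $J\ge2$ and $t_1,\dots,t_J$. On the box, consider the model sensor
\begin{equation}
\label{eq:model}
h(u,z)=u+\sum_{i=2}^Jc_i(z)\omega_{i-1}(u)+q(u,z)\omega_J(u).
\end{equation}
With $G=(G_1,\dots,G_J)$ and $c=(c_2,\dots,c_J)$, we have
\begin{equation}
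\label{eq:identities}
G(0,z)=(0,c(z)),\qquad
\partial_uG_J(0,z)=\sum_{l\le J}q(t_l,z),\qquad
G_{J+i}(0,z)=q(\cdot,z)[t_{J+1},\dots,t_{J+i}].
\end{equation}
For the middle identity, differentiating with respect to a common shift of the nodes repeats each node in turn, and $(q\omega_J)[t_1,\dots,t_J,t_l]=q(t_l,z)$. If $c(0)=0$ and $q(\cdot,0)=0$, then also $G(u,0)=(u,0,\dots,0)$.

\emph{Reduction to local models.} Each construction below works for all times near $(t_1,\dots,t_J)$, all later times, and all sensors near the model. Finitely many such neighborhoods cover $[0,T]^J$. Affine changes of $z$ commute with the flow, so finitely many models can be placed in disjoint closed sub-boxes and extended to one smooth sensor on $M$. A neighborhood of this sensor has all the constructed properties for all schedules, with uniform constants. It is therefore enough to treat one schedule at a time.

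\emph{A normal form.} Suppose that $\kappa=N-J+1\le n-1$. Split $z=(p,w)\in\R^{n-1-\kappa}\times\R^\kappa$. Let $\Psi(p,w)\in\R^{s+1}$ be smooth, with $\Psi(0)=0$ and $D\Psi(0)=0$. In \eqref{eq:model}, take
\[
c=(p,\Psi),\qquad q=\sum_{i=1}^{\kappa-1}w_iu^{i-1}.
\]
Use the first $n-\kappa$ components of $G$, together with $w$, as coordinates near the origin, and call them $(u,p,w)$ again. This change is tangent to the identity at the origin and equals the identity on $u=0$. Write the last $s+1$ components of $G$ as $\bar\Psi$. Their differential vanishes at the origin, so their Hessian there is unchanged. By \eqref{eq:identities},
\begin{equation}
\label{eq:normal}
G=(u,p,\bar\Psi),\qquad \bar\Psi(0,p,w)=\Psi(p,w),\qquad
\partial_u\partial_{w_1}\bar\Psi_{s+1}(0)=J\quad\text{if }\kappa\ge2.
\end{equation}
There is also a unitriangular matrix $V$, continuous in the later times, for which
\begin{equation}
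\label{eq:H}
H:=V^{-1}(G_{J+1},\dots,G_N)\quad\text{satisfies}\quad H(0,p,w)=(w_1,\dots,w_{\kappa-1}).
\end{equation}
For nearby sensors and nearby $(t_1,\dots,t_J)$, define the coordinates in the same way. Then $G=(u,p,\bar\Psi)$ still holds. The maps $\bar\Psi$ and $H$ change arbitrarily little in any prescribed $C^m$ norm, uniformly in the later times. The coordinates and $\bar\Psi$ do not depend on the later times.

\subsection{Proof of Lemma~\ref{lem:force}}

We use the fact that a zero at which a map is a submersion persists under $C^1$-small perturbations.

(a) Here $\kappa\ge2$, and the hypothesis gives $\dim p\ge s\kappa+j-1$. Take
\[
\Psi(p,w)=\tfrac12\|w\|_2^2\,e_1+A(p)w,
\]
where $A(p)$ is an $(s+1)\times\kappa$ matrix with zero first row. If $j\ge1$, fill its other $s\kappa$ entries with distinct coordinates of $p$, avoiding $p_1,\dots,p_{j-1}$. If $j=0$, fill them with distinct coordinates, except for a zero in position $(s+1,1)$.

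The map $(G_1,\dots,G_j,\partial_w\bar\Psi)$ vanishes at the origin and is a submersion there. Indeed, its first $j$ components are coordinates. The variables $w$ control the first row of $\partial_w\bar\Psi$, and the selected coordinates of $p$ control the other entries. When $j=0$, the one remaining entry is controlled by $u$, by \eqref{eq:normal}. At a zero of this map, $\ker DG$ has dimension $\kappa$. Now apply \eqref{eq:newton}.

(b) Use two models \eqref{eq:model} with $J=N$ in disjoint sub-boxes, with linear maps $c,c'$ and coordinates $(u,z)$, $(u',z')$.

If $j\ge1$, take $q=q'=0$. The required equations are $G_i(x)=G_i(x')=0$ for $i\le j$, and $G_i(x)=G_i(x')$ for $i>j$. They hold at the two origins. The equations with $i=1$ are controlled by $u$ and $u'$. Since $j\le n$ and $N-j\le2(n-j)$, we can choose $c,c'$ to assign a different coordinate of $(z,z')$ to each remaining equation. The system is then a submersion.

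If $j=0$, take $q=0$, $q'=1$, and $c_N=c'_N=0$. Again $G(x)=G(x')$ at the origins. By \eqref{eq:identities}, the linearization of the last equation is $-Nu'=0$. The first equation is controlled by $u$. The other $N-2\le2n-2$ equations can be assigned distinct coordinates of $(z,z')$. This triangular system is a submersion.

In both cases the two points lie in disjoint compact sub-boxes, which gives a uniform separation.

\section{Proof of the Two-Round Noise Order}
\label{app:two}

\subsection{Upper bound}

The sets in this subsection are definable in the o-minimal structure $\R_{\rm an}$ of globally subanalytic sets. We use $C^1$ cell decomposition, definable choice, the dimension formula for fibers, and the inequality $\dim(\overline A\setminus A)<\dim A$ for nonempty $A$ \cite{DriesMiller}. The last two imply the following.

\smallskip
\noindent\textbf{(L)} \emph{If $(A_\rho)_{\rho>0}$ is a definable family of sets of dimension at most $m$, then the set of limits of points of $A_\rho$ as $\rho\downarrow0$ is closed, definable, and of dimension at most $m$.}
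\smallskip

We may take the least $k$ satisfying \eqref{eq:kupper}. Put $j=n-s+1$ and $\ell=\binom{k+s}{s}$. By Lemma~\ref{lem:obs}, choose $j$ distinct rational times $\tau$ in $(0,T_0/2)$ such that $DF_\tau$ has rank $j$ at each equilibrium in $X$. Cover $X$ by finitely many closed analytic coordinate cubes $U$ of two kinds:
\begin{itemize}
\item near an equilibrium, the components of $F_\tau$ are the first $j$ coordinates;
\item elsewhere, the sets $\phi_t(U)$, $t\in\tau$, are pairwise disjoint, and $U$ belongs to a countable family fixed independently of $h$.
\end{itemize}
Enlarge $X$ to the union of these cubes, and put
\[
S(y,\delta)=\{x\in X:\|F_\tau(x)-y\|\le\delta\}.
\]

\emph{Step 1: projections are thin.} We claim that, for almost every $\theta$, all $y$, and small $\delta$, no projection $\pi$ of $S(y,\delta)\cap U$ onto $s$ coordinates contains a cube of side $C\delta^{1/k}$. For the first kind of $U$ this is immediate, because any $s$ coordinates include a component of $F_\tau$.

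For the second kind, fix $\tau$, $U$, and $\pi$; there are countably many choices. A \emph{$\rho$-lattice} is a family of $\ell$ points $x_\alpha\in U$, indexed by $\alpha\in\mathbb N_0^s$ with $\alpha_1+\dots+\alpha_s\le k$, such that $\pi x_\alpha=\pi x_0+\rho\alpha$. Let $B_\rho\subset\Pc$ be the set of $\theta$ for which $F_\tau$ is constant on some $\rho$-lattice. The lattices have at most $s+(n-s)\ell$ parameters. Each imposes $j(\ell-1)$ independent affine conditions on $\theta$, and
\[
j(\ell-1)-s-(n-s)\ell=\ell-n-1\ge1.
\]
Thus $\dim B_\rho<\dim\Pc$. By (L), almost every $\theta$ stays a positive distance from $B_\rho$, uniformly for small $\rho$. Fix such a $\theta$.

Suppose that $\|F_\tau(x_\alpha)-F_\tau(x_0)\|\le\epsilon\rho^k$ on a $\rho$-lattice, with $\rho\le1$. Interpolation on the projected lattice gives, for each $t\in\tau$, a polynomial $L_t$ on $\R^s$ of degree at most $k$ with
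\[
L_t(\pi x_\alpha)=g_t(x_\alpha)-g_t(x_0).
\]
By scaling, its coefficients are $O(\epsilon)$. Using fixed extensions and cutoffs, form a function on $\R^d$ that equals $L_t\circ\pi\circ\phi_{-t}$ on each $\phi_t(U)$ and has $C^{dj\ell}$ norm $O(\epsilon)$.

Interpolate this function by a polynomial $\vartheta$ on the product grid generated by the coordinates of the $j\ell$ points $\phi_t(x_\alpha)$. The Newton coefficients of $\vartheta$ are mixed divided differences, so they are $O(\epsilon)$ however close the points are. Its degree is at most $dj\ell$, so $\vartheta\in\Pc$. By construction, $\theta-\vartheta\in B_\rho$.

For a sufficiently small fixed $\epsilon>0$ and all small $\rho$, this contradicts the choice of $\theta$. Taking $\epsilon\rho^k=2\delta$ shows that $S(y,\delta)\cap U$ contains no $\rho$-lattice. Its projection therefore contains no closed cube of side $k\rho$, as claimed.

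\emph{Step 2: a worst reading.} Define
\[
e(y,\delta)=\inf_{\beta\in[T_0/2,T_0]^{2s-1}}\ \sup\bigl\{\|x-x'\|:\ x,x'\in S(y,\delta),\ \|F_\beta(x)-F_\beta(x')\|\le2\delta\bigr\},
\]
with $\sup\emptyset=0$. Since $j+2s-1=N$, we have $\Ec_{N,2}(h,\delta)\le\sup_ye(y,\delta)$. Choose $y(\delta)$ definably so that $e(y(\delta),\delta)$ is within $\delta$ of this supremum. Put $S_\delta=S(y(\delta),\delta)$.

\emph{Step 3: reduction of dimension.} We claim that $S_\delta$ lies within $C\delta^{1/k}$ of a subset $Y_\delta$ of dimension at most $s-1$, definably in $\delta$.

Work in one cube $U$. Up to a set of smaller dimension, a definable set of dimension $m$ is a finite union of $C^1$ graphs over open subsets of $m$-dimensional coordinate spaces, with partial derivatives bounded by one. To see this, choose on its smooth part a maximal minor of a tangent frame, use Cramer's rule, and apply cell decomposition. The construction is uniform in families.

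Apply it to a compact subset of $S_\delta\cap U$ of dimension $m\ge s$. By Step 1, each point in the base of a graph is joined to the boundary of that base by a segment of length $O(\delta^{1/k})$. The segment lifts to a path of comparable length ending in the frontier of the graph. The frontiers and the discarded part have dimension less than $m$. So does the closure of their union, which lies in $S_\delta\cap U$. Repeating at most $n$ times, and taking the union over $U$, gives $Y_\delta$.

\emph{Step 4: the second batch.} Let
\[
\Omega_\delta=\Bigl\{\Bigl(x,x',\frac{x-x'}{\|x-x'\|}\Bigr):x,x'\in Y_\delta,\ x\ne x'\Bigr\}.
\]
By (L), its limit set $\Omega_0$ is compact and has dimension at most $2s-2$. The quotient
\[
\Delta_t(x,x',v)=\frac{g_t(x)-g_t(x')}{\|x-x'\|}
\]
extends continuously and definably to limiting triples $(x,x,v)$, with value $dg_t(x)v$. At each point of $\Omega_0$, it is analytic in $t$ and, by Lemma~\ref{lem:obs}, has finitely many zeros in $[T_0/2,T_0]$.

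As in \cite{Sontag}, the batches whose $2s-1$ quotients have a common zero on $\Omega_0$ therefore form a set of dimension at most $2s-2$. Choose $\beta$ outside this set. By compactness, there is $c>0$ such that
\[
\|F_\beta(x)-F_\beta(x')\|\ge c\|x-x'\|\qquad(x,x'\in Y_\delta)
\]
for all small $\delta$. Since $F_\beta$ is Lipschitz on $X$, Step 3 gives $e(y(\delta),\delta)=O(\delta^{1/k})$. This proves Theorem~\ref{thm:two}(i).

\subsection{Lower bound}

Let the first batch have $J$ times, and pad the second to $b=N-J$ times. If $b\ge2s$, then $J+N\le2n$, and Lemma~\ref{lem:force}(b) bounds the error below by a constant.

For $b\le2s-1$, use the normal form \eqref{eq:normal}--\eqref{eq:H} with $\kappa=b+1$. For every small $\rho>0$ we find a point $x_\rho$, independent of the second batch, with the following property. For each second batch there are $x,x'\in X_0$ with
\begin{equation}
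\label{eq:goal}
G(x),G(x')=G(x_\rho)+O(\rho^k),\qquad H(x)=H(x'),\qquad\|x-x'\|\ge c\rho.
\end{equation}
Give the policy the readings of $x_\rho$ in the first round and those of $x'$ in the second. By \eqref{eq:newton}, this run is consistent with both $x$ and $x'$ when $\rho$ is a small multiple of $\delta^{1/k}$. Proposition~\ref{prop:pair} and the reduction to local models then prove Theorem~\ref{thm:two}(ii). It remains to obtain \eqref{eq:goal} for all sensors and first batches near a model.

\emph{Case $b\le2s-2$.} Write $w=(\xi,\chi,\eta)$, where $\dim\xi=\lceil b/2\rceil$, $\dim\chi=\lfloor b/2\rfloor$, and $\eta\in\R$. Take
\[
\Psi=P(\xi)+P'(\chi)+A\eta.
\]
Here $P$ and $P'$ are $\R^{s+1}$-valued polynomials with all terms of degrees $1,\dots,k-1$, and $A\in\R^{s+1}$. Let their coefficients be distinct coordinates of $p$. At most $(s+1)(2\mu-1)$ are needed and $\dim p\ge n-2s$, so the second inequality in \eqref{eq:klower} permits this.

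Fix $u=0$. Require the Taylor terms of degrees $1,\dots,k-1$ of $\bar\Psi(0,p,\xi,0,0)$ in $\xi$, and of $\bar\Psi(0,p,0,\chi,\rho)$ in $\chi$, to vanish. Require also
\[
\int_0^1\partial_\eta\bar\Psi(0,p,0,0,\lambda\rho)\,d\lambda=0.
\]
For the model, these equations set the selected coordinates of $p$ to zero. They therefore have a small solution after perturbation, for all small $\rho$. Put $x_\rho=(0,p,0)$.

The map $(\xi,\chi)\mapsto H(0,p,\xi,0,0)-H(0,p,0,\chi,\rho)$ is $C^1$-close to $(\xi,-\chi)$ and is $O(\rho)$ at the origin. It has a zero of size $O(\rho)$. The two corresponding points satisfy \eqref{eq:goal}.

\emph{Case $b=2s-1$.} Write $w=(\xi,\eta)\in\R^s\times\R^s$, and define
\[
\Lambda(\xi)\eta=(\xi_1\eta_s+\xi_s\eta_1,\ \dots,\ \xi_{s-1}\eta_s+\xi_s\eta_{s-1},\ \xi_s\eta_s,\ 0),
\]
\[
B\eta=\eta_se_{s+1},\qquad \Psi_0(w)=\Lambda(\xi)\eta+\eta_s^2e_{s+1}.
\]
Let $\mathcal V$ be the space of pairs $(P,A)$, where $P:\R^s\to\R^{s+1}$ is a polynomial with terms of degrees $1,\dots,k-1$ and $A\in\R^{(s+1)\times s}$. Let $\mathcal V_0$ be the hyperplane on which the coefficient of $\xi_1$ in $P_{s+1}$ vanishes. For $\xi^0\in\R^s$ and a polynomial $\gamma:\R^s\to\R^s$ of degree at most $k-2$, consider the linear map
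\begin{equation}
\label{eq:lin}
(\xi^0,\gamma)\longmapsto\bigl(\Lambda(\xi)\gamma(\xi),\ \Lambda(\xi^0)+2\gamma_s(0)B\bigr)\in\mathcal V_0.
\end{equation}
It is injective: vanishing of the first entry forces $\gamma=0$, and vanishing of the second then forces $\xi^0=0$. Its image has codimension
\[
(s+1)\left[\binom{k+s-1}{s}-1+s\right]-1-s-s\binom{k+s-2}{s}
=\binom{k+s-1}{s}+s\mu+s^2-s-2
\]
in $\mathcal V_0$. By the first inequality in \eqref{eq:klower}, this is at most $n-2s-1=\dim p$. Choose a linear map $p\mapsto(P_p,A_p)$ onto a complement of the image in $\mathcal V_0$, and take
\[
\Psi(p,w)=\Psi_0(w)+P_p(\xi)+A_p\eta.
\]

Define $\Xi(u,p,\xi^0,\gamma)\in\mathcal V$ as follows. Its first entry consists of the Taylor terms of degrees $1,\dots,k-1$ of $\xi\mapsto\bar\Psi(u,p,\xi^0+\xi,\gamma(\xi))$. Its second entry is $\partial_\eta\bar\Psi(u,p,\xi^0,\gamma(0))$. For the model, $\Xi(0)=0$, and the derivative in $(\xi^0,\gamma)$ is \eqref{eq:lin}. Together with the derivative in $p$, it spans $\mathcal V_0$. The derivative in $u$ lies outside $\mathcal V_0$ by \eqref{eq:normal}. Thus $\Xi$ is a submersion at zero.

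After a small perturbation, and for all small $\rho$, the equation $\Xi=(0,-\rho B)$ consequently has a solution as near zero as desired. Fix it. Put $w^0=(\xi^0,\gamma(0))$ and $x_\rho=(u,p,w^0)$, and suppress the fixed coordinates $(u,p)$. At $w^0$,
\[
\partial_\eta\bar\Psi=-\rho B,\qquad\partial_\xi\bar\Psi=\rho B\,D\gamma(0).
\]

Seek $x=(\xi^0+\rho\zeta,\gamma(\rho\zeta))$ and $x'=w^0+\rho w$ satisfying
\[
\rho^{-2}\bigl[\bar\Psi(x')-\bar\Psi(w^0)\bigr]=0,\qquad
\rho^{-1}\bigl[H(x')-H(x)\bigr]=0.
\]
These are $3s$ equations in $(\zeta,w)\in\R^{3s}$. By Taylor's formula and \eqref{eq:H}, on $\|(\zeta,w)\|\le2$ they are $C^1$-close to the system
\[
\Psi_0(w)-B\eta=0,\qquad \xi-\zeta=0,\qquad\eta_1=\dots=\eta_{s-1}=0.
\]
The distance can be made arbitrarily small, uniformly in small $\rho$ and in the second batch. This last system has the solution $\xi=\zeta=0$, $\eta=e_s$. There its first $s+1$ equations have linearization $(d\xi,d\eta_s)$, so its Jacobian is invertible and the solution persists.

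We obtain $H(x)=H(x')$, $G(x')=G(x_\rho)$, and $\|x-x'\|\ge c\rho$. Finally, $G(x)=G(x_\rho)+O(\rho^k)$ because the first entry of $\Xi$ vanishes. This is \eqref{eq:goal}, and the proof is complete.

\end{document}
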